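\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\bbP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\frf}{\mathfrak f}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dist}{dist}

\title{Sparse approximation of triangular transports\\
in infinite dimensions: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

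\begin{document}
\maketitle

\begin{abstract}
Zech and Marzouk showed that the Knothe--Rosenblatt transport between two
measures on $[-1,1]^\N$ with holomorphic densities has rational
approximations with error $O(N^{-1/p+1})$. Here $N$ counts degrees of freedom
and $p\in(0,1)$ is a summability exponent. We give a short, self-contained
proof of this theorem, with the same hypotheses, ansatz spaces and rate. It
rests on two observations. First, the conditional distribution functions form
a bi-Lipschitz map on a complex weighted $\ell^1$-neighborhood of the cube.
Second, each diagonal derivative of the transport has mean one in its last
variable. The proof also shows that polynomial bijections attain the same
rate.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is about the number of parameters needed to describe, to a given
accuracy, a map that carries one measure on an infinite dimensional cube to
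another. The question comes from Bayesian inverse problems whose unknown is a
function, such as:
\begin{itemize}
\item {\bf Coefficient identification}: the spatially varying conductivity of
  a body is to be recovered from a few temperature readings.
\item {\bf Shape identification}: a parametrization of the boundary of an
  obstacle is to be recovered from the waves that it reflects.
\end{itemize}
A common prior model writes the unknown as a series
$\Phi(y)=\sum_{j\in\N}y_j\psi_j$ in a Banach space, with $y$ uniformly
distributed on $U=[-1,1]^\N$. The posterior $\pi$ of $y$ then has a density of
the form $\frf\circ\Phi$, and for many forward models $\frf$ is holomorphic
\cite{DS,SS}. To draw samples from $\pi$, one can take samples from a simple
measure $\rho$ and apply a map $T$ whose pushforward $T_\sharp\rho$ equals
$\pi$ \cite{MMPS}. A standard choice of $T$ is the triangular
Knothe--Rosenblatt (KR) transport \cite{Knothe,Rosenblatt}; see \cite{BBH} for
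a recent survey.

The map $T$ has infinitely many components, and they depend on more and more
variables. Nevertheless, Zech and Marzouk \cite[Thm.~2.3]{ZM2} proved that if
$(\|\psi_j\|)_{j\in\N}\in\ell^p$ for some $p<1$, then a rational bijection
with $N$ parameters reproduces $\pi$ up to an error
$O(N^{-1/p+1})$.\footnote{Numbered references to \cite{ZM1,ZM2} follow the
arXiv versions of July 2021.} Their argument builds on the finite dimensional
analysis in \cite{ZM1}, and it is the only proof of the theorem known to us.
Later work in finite dimensions includes general stability estimates for
pushforward measures \cite{BHKMS}, and a method that approximates the density
and then inverts the resulting explicit map \cite{WZ}. Our aim is to prove the
theorem of Zech and Marzouk in a few pages, from textbook complex analysis and
measure theory alone.

\subsection{Contributions and outline}

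We keep the overall plan of \cite{ZM2}: extend $T$ holomorphically, truncate a
polynomial expansion, and pass from maps to measures. The index sets and the
rational ansatz also come from \cite{ZM1,ZM2}, but no result of these papers
is used. The theorem is stated in Sec.~\ref{sec:main}, and Sec.~\ref{sec:KR}
contains the classical construction of $T$. The three steps are then
simplified as follows.

Sec.~\ref{sec:analytic} treats the holomorphic extension. In \cite{ZM2} it is
obtained from \cite[Thm.~3.6]{ZM1}, which works on products of planar domains
under smallness conditions that link their radii. An auxiliary sequence has to
be constructed to meet these conditions \cite[App.~B.2]{ZM2}. We work instead
on a convex neighborhood of the cube in a weighted $\ell^1$-norm. There a
discrete Gronwall inequality gives a bi-Lipschitz bound that is uniform in the
dimension, and the extension follows by connectedness
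(Prop.~\ref{prop:bilip}).

Sec.~\ref{sec:transport} treats the truncation. To sum the errors over all
components, \cite{ZM2} uses a second regularity estimate, which shows that
$\partial_kT_k-1$ decays in $k$, and two summability lemmas for the resulting
double series \cite[Prop.~4.2, Lemmas C.1 and C.2]{ZM2}. We replace these by
the remark that $\partial_kT_k$ has mean one in $x_k$. As a result, each
multiindex contributes to only one component, and a single series remains to
be summed (Prop.~\ref{prop:approx}).

In Sec.~\ref{sec:measures} we compare the finite dimensional marginals of the
two measures at the image point of the approximate map. This removes the error
analysis for inverse maps and the infinite Jacobian determinants of
\cite[Cor.~5.4, Thm.~3.3, App.~D.1]{ZM2}. Complete proofs are given in the
appendices.

\section{Main result}\label{sec:main}

Write $U_k=[-1,1]^k$, with $U_0$ a single point, and $U=[-1,1]^\N$. These
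spaces are compact and metrizable in the product topology, and on each of them
$\mu$ denotes the uniform probability measure. We abbreviate
$x_{[k]}=(x_1,\dots,x_k)$, and $\|\cdot\|_\infty$ is the supremum norm over
the real cube. A map $G=(G_k)_{k\in\N}:U\to U$ is \emph{triangular} if $G_k$
depends only on $x_{[k]}$. In that case $G_{[k]}=(G_1,\dots,G_k)$ maps $U_k$
to itself. We call $G$ \emph{monotone} if each $G_k$ is strictly increasing in
$x_k$.

Let $\rho$ and $\pi$ be Borel probability measures on $U$. Our hypotheses are
those of \cite[Thm.~2.3]{ZM2}. As usual, the norm on the complexification of a
real Banach space extends the given norm.

\begin{assumption}\label{ass}
Let $p\in(0,1)$ and $0<M\le L<\infty$. For each $*\in\{\rho,\pi\}$ there are a
real Banach space $Z_*$, elements $\psi_{*,j}\in Z_*$, an open subset $O_*$ of
the complexification of $Z_*$, and a complex Fr\'echet differentiable function
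$\frf_*:O_*\to\C$ such that
\begin{enumerate}[label=(\alph*)]
\item $\sum_{j\in\N}\|\psi_{*,j}\|^p<\infty$,
\item $\Phi_*(y):=\sum_{j\in\N}y_j\psi_{*,j}$ lies in $O_*$ for every
  $y\in U$,
\item $M\le|\frf_*|\le L$ on $O_*$,
\item $f_*:=\frf_*\circ\Phi_*$ is positive on $U$ and is the density of $*$
  with respect to $\mu$.
\end{enumerate}
\end{assumption}

Throughout we fix a sequence $b\in\ell^p(\N)\subset\ell^1(\N)$ of positive
numbers with
\[
  b_j\ge\max\{\|\psi_{\rho,j}\|,\|\psi_{\pi,j}\|\}\qquad\forall j\in\N.
\]
For a probability measure $\eta$ with density $w$ with respect to $\pi$, the
total variation distance, Hellinger distance and Kullback--Leibler divergence
are given by
\[
  {\rm TV}(\eta,\pi)=\frac12\int|w-1|\dd\pi,\quad
  {\rm H}(\eta,\pi)^2=\frac12\int(\sqrt w-1)^2\dd\pi,\quad
  {\rm KL}(\eta,\pi)=\int w\log w\dd\pi.
\]
For $q\in[1,\infty)$, the Wasserstein distance $W_q$ of two measures on a
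metric space is the infimum, over their couplings, of the $L^q$-norm of the
metric. On $U$ we use the metric $\sum_j\omega_j|x_j-y_j|$, where
$(\omega_j)_{j\in\N}$ is any fixed positive summable sequence.

\begin{theorem}[{cf.\ \cite[Thm.~2.3]{ZM2}}]\label{thm:main}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item\label{main:exist} There is a monotone triangular homeomorphism
  $T:U\to U$ with $T_\sharp\rho=\pi$. Any measurable monotone triangular map
  $T':U\to U$ with $T'_\sharp\rho=\pi$ agrees with $T$ $\mu$-almost
  everywhere, and everywhere if $T'$ is continuous.
\item\label{main:rate} There is $C>0$ with the following property. For every
  $N\in\N$, some family of rational maps with at most $N$ degrees of freedom
  contains a monotone triangular bijection $\tilde T:U\to U$ such that
  \[
    \dist(\tilde T_\sharp\rho,\pi)\le CN^{-\frac1p+1}
  \]
  for $\dist\in\{{\rm TV},{\rm H},{\rm KL},W_q\}$ and all $q\in[1,\infty)$.
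  One may use either the rational family of \cite{ZM2} or a family of
  polynomial maps.
\end{enumerate}
\end{theorem}

The families are described in Sec.~\ref{sec:transport}. Degrees of freedom are
counted as in \cite{ZM2}, so a component fixed to be $x_k$ has none. The
detailed forms of the theorem in \cite[Thms.~5.2, 6.1 and 6.4]{ZM2} are
recovered in Thms.~\ref{thm:transport} and \ref{thm:measures} below.

\begin{remark}
Uniqueness has to be understood as in \ref{main:exist}, because a pushforward
does not see null sets. For instance, change the second component of the
identity to $x_2^3$ on the set $\{x_1=0\}$. The result is still a monotone
triangular bijection that preserves $\mu$.
\end{remark}

\section{The Knothe--Rosenblatt transport in infinite dimensions}
\label{sec:KR}

The material of this section is classical \cite{Rosenblatt,Knothe,BKM}. We
arrange it so that one lemma serves for both the exact and the approximate
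transport. For a continuous function $g_k$ on $U_k$, denote its mean in the
last variable by
\[
  (E_kg_k)(x_{[k]}):=\frac12\int_{-1}^1g_k(x_{[k-1]},t)\dd t.
\]
A sequence $g=(g_k)_{k\in\N}$ of continuous functions $g_k:U_k\to(0,\infty)$
is called \emph{normalized} if $E_kg_k=1$ for all $k$. It determines a
triangular map $G=\cI[g]$ through
\begin{equation}\label{eq:I}
  G_k(x_{[k]}):=-1+\int_{-1}^{x_k}g_k(x_{[k-1]},t)\dd t.
\end{equation}

\begin{lemma}\label{lem:I}
Let $g$ be normalized and $G=\cI[g]$. Then $G$ and $G^{-1}$ are monotone
triangular homeomorphisms of $U$, and $G_{[k]}$ is a homeomorphism of $U_k$.
If a measure on $U_k$ has a continuous $\mu$-density $\varphi$, then its
pushforward under $G_{[k]}$ has the $\mu$-density $\tilde\varphi$ defined by
\begin{equation}\label{eq:cov}
  (\tilde\varphi\circ G_{[k]})\prod_{j=1}^kg_j=\varphi.
\end{equation}
\end{lemma}

Suppose that $f_\rho$ and $f_\pi$ are continuous and positive. This holds
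under Assumption \ref{ass}, since the series for $\Phi_*$ converges uniformly.
For $*\in\{\rho,\pi\}$ the marginal and conditional densities are
\begin{equation}\label{eq:marg}
  \hat f_{*,k}(x_{[k]}):=\int_Uf_*(x_{[k]},t)\dd\mu(t),\qquad
  f_{*,k}:=\frac{\hat f_{*,k}}{E_k\hat f_{*,k}}
  =\frac{\hat f_{*,k}}{\hat f_{*,k-1}},
\end{equation}
where $\hat f_{*,0}=1$. The sequence $(f_{*,k})_{k\in\N}$ is normalized, and
we set
\begin{equation}\label{eq:T}
  F_*:=\cI[(f_{*,k})_{k\in\N}],\qquad T:=F_\pi^{-1}\circ F_\rho,\qquad
  R_k:=\frac{f_{\rho,k}}{f_{\pi,k}\circ T_{[k]}}.
\end{equation}
The components of $F_*$ are the conditional distribution functions of $*$,
rescaled to $[-1,1]$, and $T$ is the KR transport.

\begin{theorem}\label{thm:KR}
If $f_\rho$ and $f_\pi$ are continuous and positive, then $T$ has the
properties in Thm.~\ref{thm:main}~\ref{main:exist}. Moreover
$R=(R_k)_{k\in\N}$ is normalized and $T=\cI[R]$. In particular
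$\partial_kT_k=R_k$.
\end{theorem}

\section{Analyticity of \texorpdfstring{$T$}{T}}\label{sec:analytic}

Moving the first $k$ parameters by $z\in\C^k$ moves the argument of $\frf_*$
by at most
\[
  \|z\|_b:=\sum_{j=1}^kb_j|z_j|.
\]
We therefore measure the distance to the cube in this norm, and put
\[
  d(z):=\min_{x\in U_k}\|z-x\|_b=\sum_{j=1}^kb_j\dist(z_j,[-1,1]),\qquad
  D_k(r):=\{z\in\C^k:d(z)<r\}.
\]
For $r>0$ the set $D_k(r)$ is open and convex. A function on $U_k$ has at most
one holomorphic extension to $D_k(r)$, which we denote by the same symbol.

\begin{definition}\label{def:A}
The class $\cA$ consists of the sequences $g=(g_k)_{k\in\N}$ of functions
$g_k:U_k\to\R$ for which there are $r>0$ and $B\ge1$, independent of $k$, such
that $g_k\ge1/B$ on $U_k$ and $g_k$ extends holomorphically to $D_k(r)$ with
$|g_k|\le B$.
\end{definition}

\begin{lemma}\label{lem:A}
The class $\cA$ has the following properties.
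\begin{enumerate}
\item\label{A:bounds} For $g\in\cA$ there are $r>0$ and $K\ge1$ such that for
  all $k\in\N$ and $z,w\in D_k(r)$
  \begin{equation}\label{eq:K}
    |g_k(z)|\le K,\qquad \Re g_k(z)\ge\frac1K,\qquad
    |g_k(z)-g_k(w)|\le K\|z-w\|_b.
  \end{equation}
\item\label{A:closed} If $g,h\in\cA$, then $(g_k/h_k)_k$, $(\sqrt{g_k})_k$ and
  $(E_kg_k)_k$ belong to $\cA$.
\item\label{A:dens} Under Assumption \ref{ass}, $(\hat f_{*,k})_k$ and
  $(f_{*,k})_k$ belong to $\cA$ for $*\in\{\rho,\pi\}$.
\end{enumerate}
\end{lemma}

The only difficulty in extending \eqref{eq:T} to complex arguments is the
inversion of $F_\pi$ on a neighborhood whose radius does not shrink with $k$.
The next proposition resolves it.

\begin{proposition}\label{prop:bilip}
Let $g\in\cA$ be normalized and $G=\cI[g]$. There are $r_0>0$ and $\kappa\ge1$
such that for every $k\in\N$ the map $G_{[k]}$ extends to a biholomorphic map
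from $D_k(r_0)$ onto an open subset of $\C^k$, with
\begin{equation}\label{eq:bilip}
  \kappa^{-1}\|z-w\|_b\le\|G_{[k]}(z)-G_{[k]}(w)\|_b\le\kappa\|z-w\|_b
  \qquad\forall z,w\in D_k(r_0)
\end{equation}
and
\begin{equation}\label{eq:cover}
  D_k(r/\kappa)\subseteq G_{[k]}(D_k(r))\subseteq D_k(\kappa r)
  \qquad\forall r\in(0,r_0].
\end{equation}
\end{proposition}

In one variable, the lower bound in \eqref{eq:bilip} is the classical
Noshiro--Warschawski argument: on a convex domain, a difference quotient is an
average of the derivative, so it inherits a lower bound on the real part
\cite[Ch.~2]{Duren}. In several variables the $j$th coordinate costs an extra
factor $1+O(b_j|w_j+1|)$, and the product of these factors is bounded on
$D_k(r_0)$ independently of $k$. Applying the proposition to $F_\rho$ and
$F_\pi$ gives all the regularity that we need.

\begin{theorem}\label{thm:analytic}
Under Assumption \ref{ass}, the sequence $R=(\partial_kT_k)_{k\in\N}$ belongs
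to $\cA$.
\end{theorem}

\section{Convergence of the transport}\label{sec:transport}

For $\Lambda\subseteq\N_0^k$ let $\bbP_\Lambda$ be the real span of the
monomials $x^\nu$ with $\nu\in\Lambda$, where $\bbP_\emptyset=\{0\}$. We use
the index sets of \cite[Thm.~5.2]{ZM2}. Given $\alpha>0$ and $\eps>0$, let
$\varrho_j:=1+\alpha/b_j$ and
\begin{equation}\label{eq:Lambda}
  \Lambda_{\eps,k}:=\Big\{\nu\in\N_0^k:
  \varrho_k^{-\max\{1,\nu_k\}}\prod_{j<k}\varrho_j^{-\nu_j}\ge\eps\Big\},
  \qquad N_\eps:=\sum_{k\in\N}|\Lambda_{\eps,k}|.
\end{equation}
All of these sets are empty for $\eps\ge1$, so we consider only
$\eps\in(0,1]$.

\begin{proposition}\label{prop:approx}
Let $h\in\cA$ be normalized. There are $\alpha,C>0$ such that the following
holds for every $\eps\in(0,1]$. We have $N_\eps\le C\eps^{-p}$, and there are
$P_k\in\bbP_{\Lambda_{\eps,k}}$ such that $(1+P_k)_{k\in\N}$ is normalized and
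\[
  \sum_{k\in\N}\|\log h_k-\log(1+P_k)\|_\infty\le C\eps^{1-p}.
\]
\end{proposition}

No decay of $h_k-1$ in $k$ is assumed here, because the normalization supplies
it. Indeed, $h_k-1=h_k-E_kh_k$, and subtracting the mean removes every term of
a polynomial expansion that does not involve $x_k$. The $k$th function thus
uses only multiindices whose last nonzero entry is in position $k$. These sets
of multiindices are disjoint for different $k$, so the whole sequence is no
harder to approximate than one function of infinitely many variables.

For the latter task we follow Cohen, DeVore and Schwab \cite{CDS10,CDS11} and
Chkifa, Cohen and Schwab \cite{CCS}. The choice of radii depending on the
multiindex, the separate treatment of finitely many leading variables, and the
multinomial summation are theirs. See \cite{ZS} for a priori index sets, and
\cite{ABW} for Chebyshev expansions in this setting. The argument is written
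out in full in App.~\ref{app:transport}.

Now let $m\in\{1,2\}$. Given polynomials $P_k\in\bbP_{\Lambda_{\eps,k}}$,
define $\tilde T_\eps=(\tilde T_{\eps,k})_{k\in\N}$ by
\begin{equation}\label{eq:ansatz}
  \tilde T_{\eps,k}(x_{[k]}):=-1+2\,
  \frac{\int_{-1}^{x_k}(1+P_k(x_{[k-1]},t))^m\dd t}
       {\int_{-1}^{1}(1+P_k(x_{[k-1]},t))^m\dd t}.
\end{equation}
The degrees of freedom are the $N_\eps$ coefficients of the $P_k$, and
$\tilde T_{\eps,k}=x_k$ whenever $\Lambda_{\eps,k}=\emptyset$. For $m=2$ this
is the rational ansatz of Zech and Marzouk.\footnote{As printed,
\cite[(5.1)]{ZM2} also integrates over the first $k-1$ variables. This would
make the $k$th component a function of $x_k$ alone, and we read it as a
misprint for \eqref{eq:ansatz}.} For $m=1$ and $E_kP_k=0$ the denominator
equals $2$, so that $\tilde T_{\eps,k}$ is a polynomial.

\begin{theorem}\label{thm:transport}
Let Assumption \ref{ass} hold and let $m\in\{1,2\}$. There are $\alpha,C>0$
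such that the following holds for every $\eps\in(0,1]$. We have
$N_\eps\le C\eps^{-p}$, and there are $P_k\in\bbP_{\Lambda_{\eps,k}}$ with
$1+P_k>0$ on $U_k$ and $E_kP_k=0$ for which $\tilde T_\eps$ is a monotone
triangular homeomorphism of $U$ and
\begin{equation}\label{eq:Terr}
  \sum_{k\in\N}\bigg(\|T_k-\tilde T_{\eps,k}\|_\infty
  +\|\partial_kT_k-\partial_k\tilde T_{\eps,k}\|_\infty
  +\Big\|\log\frac{\partial_kT_k}{\partial_k\tilde T_{\eps,k}}\Big\|_\infty
  \bigg)\le C\eps^{1-p}.
\end{equation}
\end{theorem}

If $N_\eps\ge1$, the bound on $N_\eps$ gives
$\eps^{1-p}\le(C/N_\eps)^{1/p-1}$. Here and in the next section, an error
$O(\eps^{1-p})$ is therefore also $O(N_\eps^{-1/p+1})$, which is the form used
in \cite{ZM2}.

\begin{remark}
The case $m=1$ shows that bijectivity does not require rational functions. The
choice $m=2$ keeps a practical advantage when the coefficients are found by
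optimization: as long as the denominator in \eqref{eq:ansatz} does not vanish,
monotonicity holds without a sign constraint on $1+P_k$.
\end{remark}

\section{Convergence of the pushforward measures}\label{sec:measures}

The logarithmic term in \eqref{eq:Terr} controls the quotient of the Jacobian
determinants of $T_{[k]}$ and $\tilde T_{\eps,[k]}$, uniformly in $k$. This
leads to a relative error bound for every event, from which the estimates for
TV, H and KL can be read off. For the Wasserstein distance we apply both maps
to the same sample. This coupling is standard; see, e.g.,
\cite[Thm.~3.1]{BHKMS}.

\begin{theorem}\label{thm:measures}
In the setting of Thm.~\ref{thm:transport}, let
$\pi_\eps:=(\tilde T_\eps)_\sharp\rho$. There is $C>0$ such that for all
$\eps\in(0,1]$ and $q\in[1,\infty)$:
\begin{enumerate}
\item\label{meas:ratio}
  $\exp(-C\eps^{1-p})\,\pi(A)\le\pi_\eps(A)\le\exp(C\eps^{1-p})\,\pi(A)$ for
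  every Borel set $A\subseteq U$;
\item\label{meas:div} ${\rm TV}(\pi_\eps,\pi)$, ${\rm H}(\pi_\eps,\pi)$ and
  ${\rm KL}(\pi_\eps,\pi)^{1/2}$ are at most $C\eps^{1-p}$;
\item\label{meas:W} $W_q(\pi_\eps,\pi)\le C\eps^{1-p}$, and on the Banach
  space $Z_\pi$ also
  $W_q((\Phi_\pi)_\sharp\pi_\eps,(\Phi_\pi)_\sharp\pi)\le C\eps^{1-p}$.
\end{enumerate}
\end{theorem}

Thm.~\ref{thm:main} now follows by choosing $\eps$ in terms of $N$; see
App.~\ref{app:main}.

\begin{remark}
The result on finite dimensional latent variables in \cite[Cor.~6.5]{ZM2}
follows in the same way as there. Dropping the terms with $j>s$ from the
series $\Phi_\pi(\tilde T_\eps(x))$ changes its value, and hence the second
distance in \ref{meas:W}, by at most $\sum_{j>s}b_j$. If $b$ is nonincreasing,
then $sb_s^p\le\|b\|_{\ell^p}^p$, and so
$\sum_{j>s}b_j\le b_s^{1-p}\|b\|_{\ell^p}^p\le\|b\|_{\ell^p}s^{-1/p+1}$. Thus
$s=N_\eps$ latent variables suffice for the rate $N_\eps^{-1/p+1}$.
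\end{remark}

\section{Conclusions}

The dimension-independent rate for the KR transport comes down to two
properties of the functions $\partial_kT_k$. They are bounded and holomorphic
on weighted $\ell^1$-neighborhoods of a common radius, with a common positive
lower bound on the real cube, and they have mean one in the last variable. The
first property uses only $b\in\ell^1$, and the second holds because $T_k$
fixes the endpoints $\pm1$. The exponent $p$ enters only when the expansions
are truncated. The Banach space structure of the densities is needed only to
show that the marginals belong to $\cA$, so Thm.~\ref{thm:main} holds for all
continuous positive densities with this property. Boundedness of the cube is
used in the Gronwall estimate, and the argument does not cover measures on
$\R^\N$.

\appendix

\section{Proofs of Sec.~\ref{sec:KR}}

\subsection{Lemma \ref{lem:I}}

\begin{proof}
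Since $g_k>0$ and $E_kg_k=1$, the function $t\mapsto G_k(x_{[k-1]},t)$ is an
increasing $C^1$-diffeomorphism of $[-1,1]$. The equation $G(x)=y$ can
therefore be solved uniquely for $x_1,x_2,\dots$ in turn, and $x_k$ is a
function of $y_{[k]}$ that increases strictly in $y_k$. Thus $G$ and $G_{[k]}$
are continuous bijections of compact metrizable spaces, hence homeomorphisms,
and $G^{-1}$ is monotone and triangular.

Let $u$ be a bounded Borel function on $U_k$. The one dimensional
substitutions $y_j=G_j(x_{[j-1]},x_j)$, made in the order $j=k,k-1,\dots,1$,
give
\[
  \int_{U_k}(u\circ G_{[k]})\prod_{j=1}^kg_j\dd\mu=\int_{U_k}u\dd\mu.
\]
For $u=1_A\tilde\varphi$ this reads
$\int_{G_{[k]}^{-1}(A)}\varphi\dd\mu=\int_A\tilde\varphi\dd\mu$, as claimed.
\end{proof}

\subsection{Thm.~\ref{thm:KR}}

\begin{proof}
{\bf Step 1.} We show existence. Since $\prod_{j\le k}f_{*,j}=\hat f_{*,k}$,
Lemma \ref{lem:I} shows that the pushforward of $*$ under $F_*$ has a uniform
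marginal on each $U_k$. It therefore equals $\mu$, and $T_\sharp\rho=\pi$. As
a composition of monotone triangular homeomorphisms, $T$ is again such a map.
For fixed $x_{[k-1]}$,
\[
  T_k(x_{[k-1]},\cdot)
  =F_{\pi,k}(T_{[k-1]}(x_{[k-1]}),\cdot)^{-1}\circ F_{\rho,k}(x_{[k-1]},\cdot)
\]
is a composition of increasing $C^1$-diffeomorphisms of $[-1,1]$. It fixes
$\pm1$, and its derivative is $R_k$ by the chain rule. Hence $E_kR_k=1$ and
$T=\cI[R]$.

{\bf Step 2.} We show uniqueness. Given $T'$ as in
Thm.~\ref{thm:main}~\ref{main:exist}, the map
$S:=F_\pi\circ T'\circ F_\rho^{-1}$ is measurable, monotone and triangular,
and it preserves $\mu$. Suppose that $S_j(x_{[j]})=x_j$ almost everywhere for
all $j<k$. Then for Borel sets $A\subseteq U_{k-1}$ and $t\in[-1,1]$
\[
  \mu\big(\{x:x_{[k-1]}\in A,\ S_k(x_{[k]})\le t\}\big)=\mu(A)\,\frac{t+1}2.
\]
So for almost every $x_{[k-1]}$ and all rational $t\in[-1,1]$, the set
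$\{s:S_k(x_{[k-1]},s)\le t\}$ has length $t+1$. By monotonicity it is an
initial segment of $[-1,1]$. Thus $S_k(x_{[k-1]},s)\le t$ if $s<t$, and
$S_k(x_{[k-1]},s)>t$ if $s>t$. Letting $t$ tend to $s$ from both sides gives
$S_k(x_{[k-1]},s)=s$ for $|s|<1$.

By induction $S$ is the identity $\mu$-almost everywhere. Hence
$\{T'\ne T\}$ is a null set for $\rho$, and so for $\mu$. If $T'$ is
continuous, this null set is open and therefore empty.
\end{proof}

\section{Proofs of Sec.~\ref{sec:analytic}}

We use the following standard consequence of the theorems of Fubini and
Morera. If $u(z,t)$ is bounded, jointly continuous, and holomorphic in $z$,
then its integral in $t$ against a probability measure is holomorphic in $z$.

\subsection{Lemma \ref{lem:A}}

\begin{proof}
\ref{A:bounds} Let $r,B$ be as in Def.~\ref{def:A}. If $z\in D_k(r/2)$ and
$\|v\|_b=1$, then $t\mapsto g_k(z+tv)$ is holomorphic and bounded by $B$ on
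the disc $|t|<r/2$. By Cauchy's estimate its derivative at $0$ has modulus at
most $2B/r$. Hence $g_k$ has Lipschitz constant $2B/r$ on the convex set
$D_k(r/2)$. Comparison with a nearest point of $U_k$ gives
$\Re g_k(z)\ge1/B-2Bd(z)/r$ there. So \eqref{eq:K} holds on $D_k(r/(4B^2))$
with $K=2B\max\{1,1/r\}$.

\ref{A:closed} By \eqref{eq:K}, quotients and principal square roots are
holomorphic and uniformly bounded on $D_k(r)$ for small $r$. The same is true
of $E_kg_k$, because replacing $z_k$ by a point of $[-1,1]$ does not increase
$d(z)$. In all three cases the lower bound on $U_k$ is immediate.

\ref{A:dens} The set $\Phi_*(U)$ is compact, so $O_*$ contains its open
$r$-neighborhood for some $r>0$. For $z\in D_k(r)$ and $t\in U$, the point
\[
  \sum_{j\le k}z_j\psi_{*,j}+\sum_{j>k}t_{j-k}\psi_{*,j}
\]
is within distance $d(z)<r$ of $\Phi_*(U)$. Applying $\frf_*$ and integrating
in $t$ gives a holomorphic extension of $\hat f_{*,k}$ to $D_k(r)$ that is
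bounded by $L$. Also $\hat f_{*,k}\ge M$ on $U_k$. Thus
$(\hat f_{*,k})_k\in\cA$, and $(f_{*,k})_k\in\cA$ by \eqref{eq:marg} and
\ref{A:closed}.
\end{proof}

\subsection{Prop.~\ref{prop:bilip}}

\begin{proof}
Choose $r_0$ and $K$ such that $g_j$ satisfies \eqref{eq:K} on $D_j(2r_0)$ for
every $j$. If this convex set contains $z$, it also contains $(z_{[j-1]},-1)$.
Therefore
\begin{equation}\label{eq:Gext}
  G_j(z)=-1+(z_j+1)\int_0^1g_j\big(z_{[j-1]},-1+t(z_j+1)\big)\dd t
\end{equation}
extends \eqref{eq:I} holomorphically to $D_j(2r_0)$, and $\partial_jG_j=g_j$
there.

{\bf Step 1.} We prove \eqref{eq:bilip}. Let $z,w\in D_k(r_0)$, put $u_0:=0$,
and for $1\le j\le k$ set
\[
  u_j:=\|z_{[j]}-w_{[j]}\|_b,\qquad
  v_j:=b_j|G_j(z_{[j]})-G_j(w_{[j]})|,\qquad
  \sigma_j:=b_j|w_j+1|.
\]
Since $|w_j+1|\le2+\dist(w_j,[-1,1])$, we have
$\sum_{j\le k}\sigma_j\le\sigma:=2\|b\|_{\ell^1}+r_0$. The point
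$(z_{[j-1]},w_j)$ lies in $D_j(2r_0)$, and passing through it we obtain
\[
  G_j(z_{[j]})-G_j(w_{[j]})=a_j(z_j-w_j)+\theta_j,
\]
where
\[
  a_j:=\int_0^1g_j\big(z_{[j-1]},w_j+t(z_j-w_j)\big)\dd t,\qquad
  \theta_j:=G_j(z_{[j-1]},w_j)-G_j(w_{[j-1]},w_j).
\]
By \eqref{eq:K} we have $1/K\le\Re a_j\le|a_j|\le K$. By \eqref{eq:K} and
\eqref{eq:Gext} we have $b_j|\theta_j|\le K\sigma_ju_{j-1}$. As
$b_j|z_j-w_j|=u_j-u_{j-1}$, it follows that
\[
  v_j\le K(u_j-u_{j-1})+K\sigma_ju_{j-1}
  \qquad\text{and}\qquad
  u_j\le(1+K^2\sigma_j)u_{j-1}+Kv_j.
\]
Summing the first inequality and iterating the second gives
\[
  \sum_{j\le k}v_j\le K(1+\sigma)u_k
  \qquad\text{and}\qquad
  u_k\le K\prod_{i\le k}(1+K^2\sigma_i)\sum_{j\le k}v_j.
\]
This proves \eqref{eq:bilip} with $\kappa:=K\exp(K^2\sigma)$.

{\bf Step 2.} We prove the remaining claims. By \eqref{eq:bilip} the map
$G_{[k]}$ is injective on $D_k(r_0)$, and its Jacobian determinant
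$\prod_{j\le k}g_j$ has no zeros. By the inverse function theorem it is an
open map with a holomorphic inverse. Since $G_{[k]}(U_k)=U_k$, minimizing over
$w\in U_k$ in \eqref{eq:bilip} yields
\begin{equation}\label{eq:dist}
  \kappa^{-1}d(z)\le d(G_{[k]}(z))\le\kappa\,d(z)\qquad\forall z\in D_k(r_0).
\end{equation}
This gives the second inclusion in \eqref{eq:cover}.

For the first inclusion consider $V:=G_{[k]}(D_k(r))\cap D_k(r/\kappa)$. This
set is open and contains $U_k$. Suppose that $z^n\in D_k(r)$ and
$G_{[k]}(z^n)\to y\in D_k(r/\kappa)$. By \eqref{eq:bilip} the sequence $(z^n)$
is Cauchy, and by \eqref{eq:dist} its limit $z$ satisfies
$d(z)\le\kappa\,d(y)<r$. Hence $y=G_{[k]}(z)\in V$. So $V$ is also closed in
the connected set $D_k(r/\kappa)$, and the two sets coincide.
\end{proof}

\subsection{Thm.~\ref{thm:analytic}}

\begin{proof}
By Lemma \ref{lem:A}~\ref{A:dens}, Prop.~\ref{prop:bilip} applies to $F_\rho$
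and $F_\pi$. Choose constants $r_0$ and $\kappa$ that work for both, with
$r_0$ so small that $f_{\rho,k}$ and $f_{\pi,k}$ satisfy \eqref{eq:K} on
$D_k(r_0)$ with a common $K$. By \eqref{eq:cover} we have holomorphic maps
\[
  D_k(r_0/\kappa^2)\xrightarrow{\ F_{\rho,[k]}\ }D_k(r_0/\kappa)
  \xrightarrow{\ F_{\pi,[k]}^{-1}\ }D_k(r_0),
\]
whose composition extends $T_{[k]}$. Hence
$R_k=f_{\rho,k}/(f_{\pi,k}\circ T_{[k]})$ is holomorphic on
$D_k(r_0/\kappa^2)$ with $|R_k|\le K^2$, and $R_k\ge K^{-2}$ on $U_k$.
\end{proof}

\section{Proofs of Sec.~\ref{sec:transport}}\label{app:transport}

\subsection{Prop.~\ref{prop:approx}}

\begin{proof}
Let $r,B$ be the constants of Def.~\ref{def:A} for $h$. Fix $J\in\N$, and then
$\alpha\in(0,1]$, such that
\begin{equation}\label{eq:J}
  \frac{4e}r\sum_{j>J}(b_j+b_j^p)\le\frac12
  \qquad\text{and}\qquad J\alpha<\frac r2.
\end{equation}
Let $\cF$ be the set of finitely supported sequences in $\N_0$, and write
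$\varrho^{\nu}=\prod_j\varrho_j^{\nu_j}$ for $\nu\in\cF$. We regard $\N_0^k$
as a subset of $\cF$ by appending zeros. The sets
$\cF_k:=\{\nu\in\N_0^k:\nu_k\ge1\}$ are then pairwise disjoint, and
\begin{equation}\label{eq:Fk}
  \Lambda_{\eps,k}\cap\cF_k=\{\nu\in\cF_k:\varrho^{-\nu}\ge\eps\}.
\end{equation}

{\bf Step 1.} We count the indices. Since $\varrho_j>1$ and
$\sum_j\varrho_j^{-p}\le\alpha^{-p}\sum_jb_j^p<\infty$,
\[
  \Theta:=\sum_{\nu\in\cF}\varrho^{-p\nu}
  =\prod_{j\in\N}(1-\varrho_j^{-p})^{-1}<\infty.
\]
Changing $\nu_k$ from $0$ to $1$ does not affect membership in
$\Lambda_{\eps,k}$, so $|\Lambda_{\eps,k}|\le2|\Lambda_{\eps,k}\cap\cF_k|$. By
\eqref{eq:Fk} and disjointness,
\[
  N_\eps\le2\,|\{\nu\in\cF:\varrho^{-\nu}\ge\eps\}|\le2\Theta\eps^{-p}.
\]

{\bf Step 2.} We bound the Chebyshev coefficients of $h_k$ by a sequence that
does not depend on $k$. If $w=te^{i\phi}$ with $1/s\le t\le s$, then
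\[
  \Big|\frac{w+w^{-1}}2-\cos\phi\Big|\le\frac{|t-1|+|t^{-1}-1|}2\le s-1.
\]
Hence, whenever $s_1,\dots,s_k\ge1$ satisfy $\sum_jb_j(s_j-1)<r$, the function
\[
  w\mapsto h_k\Big(\frac{w_1+w_1^{-1}}2,\dots,\frac{w_k+w_k^{-1}}2\Big)
\]
is holomorphic and bounded by $B$ on a neighborhood of the polyannulus
$\{w:1/s_j\le|w_j|\le s_j\ \forall j\}$. Its Laurent series is invariant under
each substitution $w_j\mapsto1/w_j$. On the unit torus this series becomes an
expansion
\[
  h_k=\sum_{\nu\in\N_0^k}c_{k,\nu}\tau_\nu\quad\text{on }U_k,\qquad
  \tau_\nu(x):=\prod_{j=1}^k\cos(\nu_j\arccos x_j),
\]
in Chebyshev polynomials, with real and absolutely summable coefficients. For
every choice of $s_1,\dots,s_k$ as above, Cauchy's inequalities give
\begin{equation}\label{eq:cauchy}
  |c_{k,\nu}|\le B\prod_{j:\,\nu_j>0}\big(2s_j^{-\nu_j}\big).
\end{equation}

Given $\nu$, let $n:=\sum_{j>J}\nu_j$. Take $s_j:=1$ if $\nu_j=0$, and
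otherwise
\[
  s_j:=\varrho_j\quad\text{if }j\le J,\qquad
  s_j:=1+\frac{r\nu_j}{2nb_j}\quad\text{if }j>J.
\]
This choice is allowed, as $\sum_jb_j(s_j-1)\le J\alpha+r/2<r$. For $j>J$ with
$\nu_j>0$ we have $2s_j^{-\nu_j}\le(4nb_j/r)^{\nu_j}/\nu_j!$, because
$\nu_j^{\nu_j}\ge\nu_j!$. Together with $n^n\le e^nn!$, this turns
\eqref{eq:cauchy} into
\[
  |c_{k,\nu}|\le a_\nu:=2^JB\;\prod_{j\le J}\varrho_j^{-\nu_j}\;\cdot\;
  n!\prod_{j>J}\frac{(4eb_j/r)^{\nu_j}}{\nu_j!}.
\]
Since $\alpha\le1$, we have $b_j\varrho_j^{1-p}\le b_j(1+b_j^{p-1})=b_j+b_j^p$.
We sum geometric series in $\nu_1,\dots,\nu_J$, and for each $n$ we apply the
multinomial theorem to the remaining entries. With \eqref{eq:J} this gives
\begin{equation}\label{eq:sum}
  \sum_{\nu\in\cF}a_\nu\varrho^{(1-p)\nu}
  \le2^JB\,\Theta\sum_{n\ge0}\Big(\frac{4e}r\sum_{j>J}(b_j+b_j^p)\Big)^n
  \le2^{J+1}B\,\Theta.
\end{equation}

{\bf Step 3.} We truncate. We have $E_kh_k=1$, and $E_k\tau_\nu=\tau_\nu$
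whenever $\nu_k=0$. Therefore
\[
  h_k-1=h_k-E_kh_k=\sum_{\nu\in\cF_k}c_{k,\nu}(\tau_\nu-E_k\tau_\nu).
\]
Let $Q_k$ be the part of this sum with $\nu\in\Lambda_{\eps,k}$. Then
$E_kQ_k=0$. Moreover $Q_k\in\bbP_{\Lambda_{\eps,k}}$, because
$\Lambda_{\eps,k}$ is closed under decreasing the entries of a multiindex. Put
$\delta_k:=\|h_k-1-Q_k\|_\infty$. We use $\|\tau_\nu-E_k\tau_\nu\|_\infty\le2$,
\eqref{eq:Fk} and the disjointness of the $\cF_k$, and then \eqref{eq:sum}, to
get
\begin{equation}\label{eq:delta}
  \sum_{k\in\N}\delta_k
  \le2\sum_{\nu\in\cF:\ \varrho^{-\nu}<\eps}a_\nu
  \le2\eps^{1-p}\sum_{\nu\in\cF}a_\nu\varrho^{(1-p)\nu}
  \le2^{J+2}B\,\Theta\,\eps^{1-p}.
\end{equation}

{\bf Step 4.} We ensure positivity by discarding poor approximations, as in
\cite[App.~C.1]{ZM2}. Recall that $1/B\le h_k\le B$ on $U_k$. If
$\delta_k\le1/(2B)$, let $P_k:=Q_k$. Then $1+P_k\ge1/(2B)$, and so
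$\|\log h_k-\log(1+P_k)\|_\infty\le2B\delta_k$. Otherwise let $P_k:=0$. The
same norm is then at most $\log B\le B\le2B^2\delta_k$. The sequence
$(1+P_k)_k$ is normalized, and \eqref{eq:delta} completes the proof.
\end{proof}

\subsection{Thm.~\ref{thm:transport}}

\begin{proof}
Set $h_k:=R_k^{1/m}/E_k(R_k^{1/m})$. The denominator does not depend on $x_k$,
so $h$ is normalized. By Thm.~\ref{thm:analytic} and Lemma
\ref{lem:A}~\ref{A:closed} we have $h\in\cA$. Take $\alpha$ and $P_k$ from
Prop.~\ref{prop:approx}, which also gives the bound on $N_\eps$. Since
$E_kR_k=1$, we have
\[
  R_k=\frac{h_k^m}{E_k(h_k^m)},\qquad\text{and we define}\qquad
  \tilde R_k:=\frac{(1+P_k)^m}{E_k((1+P_k)^m)}.
\]
The sequence $\tilde R$ is normalized, and \eqref{eq:ansatz} says that
$\tilde T_\eps=\cI[\tilde R]$. By Lemma \ref{lem:I} this is a monotone
triangular homeomorphism.

Let $\lambda_k:=\|\log h_k-\log(1+P_k)\|_\infty$, so that
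$\sum_k\lambda_k\le C\eps^{1-p}\le C$. The inequalities
\[
  e^{-m\lambda_k}h_k^m\le(1+P_k)^m\le e^{m\lambda_k}h_k^m
\]
are preserved by $E_k$. Hence $\|\log(R_k/\tilde R_k)\|_\infty\le2m\lambda_k$.
In particular, $R_k$ and $\tilde R_k$ are bounded on $U_k$ by a constant $C'$
independent of $k$ and $\eps$. The mean value theorem for the exponential
gives $\|R_k-\tilde R_k\|_\infty\le2mC'\lambda_k$, and integration in $x_k$
gives $\|T_k-\tilde T_{\eps,k}\|_\infty\le4mC'\lambda_k$. Summing over $k$
proves \eqref{eq:Terr}.
\end{proof}

\section{Proofs of Sec.~\ref{sec:measures}}

\subsection{Thm.~\ref{thm:measures}}

\begin{proof}
We write $\tilde T=\tilde T_\eps=\cI[\tilde R]$ as in the previous proof.

\ref{meas:ratio} Let $\tilde f_k$ be the density of the marginal of $\pi_\eps$
on $U_k$ provided by Lemma \ref{lem:I}. By \eqref{eq:cov}, \eqref{eq:marg} and
the definition of $R_j$ in \eqref{eq:T},
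\[
  (\tilde f_k\circ\tilde T_{[k]})\prod_{j\le k}\tilde R_j=\hat f_{\rho,k}
  =(\hat f_{\pi,k}\circ T_{[k]})\prod_{j\le k}R_j.
\]
Consequently
\[
  \Big(\log\frac{\tilde f_k}{\hat f_{\pi,k}}\Big)\circ\tilde T_{[k]}
  =\log\frac{\hat f_{\pi,k}\circ T_{[k]}}{\hat f_{\pi,k}\circ\tilde T_{[k]}}
  +\sum_{j\le k}\log\frac{R_j}{\tilde R_j}.
\]
By Lemma \ref{lem:A}~\ref{A:bounds} and \ref{A:dens}, the function
$\log\hat f_{\pi,k}$ is Lipschitz on $U_k$ for the norm $\|\cdot\|_b$, with a
constant $K^2$ independent of $k$. As $\tilde T_{[k]}$ maps onto $U_k$,
\eqref{eq:Terr} yields
\[
  \Big\|\log\frac{\tilde f_k}{\hat f_{\pi,k}}\Big\|_\infty
  \le K^2\sum_{j\in\N}b_j\|T_j-\tilde T_j\|_\infty
  +\sum_{j\in\N}\Big\|\log\frac{R_j}{\tilde R_j}\Big\|_\infty
  \le C\eps^{1-p}=:\Delta,
\]
with $C$ independent of $k$ and $\eps$. Thus
$e^{-\Delta}\pi(A)\le\pi_\eps(A)\le e^\Delta\pi(A)$ for all Borel sets $A$
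that depend on finitely many coordinates. These sets form an algebra that
generates the Borel $\sigma$-algebra of $U$, and both inequalities pass to
monotone limits of sets. The monotone class theorem gives \ref{meas:ratio}.

\ref{meas:div} By \ref{meas:ratio}, $\pi_\eps$ has a density $w$ with respect
to $\pi$ that satisfies $e^{-\Delta}\le w\le e^\Delta$. Since $\Delta\le C$,
we get $|\sqrt w-1|\le|w-1|\le e^C\Delta$. This bounds TV and H. Using
$\log w\le w-1$ and $\int(w-1)\dd\pi=0$, we also have
\[
  {\rm KL}(\pi_\eps,\pi)\le\int w(w-1)\dd\pi=\int(w-1)^2\dd\pi
  \le e^{2C}\Delta^2.
\]

\ref{meas:W} The measure $(\tilde T,T)_\sharp\rho$ is a coupling of $\pi_\eps$
and $\pi$. Hence, for every $q$,
\[
  W_q(\pi_\eps,\pi)\le\sum_{j\in\N}\omega_j\|T_j-\tilde T_j\|_\infty.
\]
The coupling $(\Phi_\pi\circ\tilde T,\Phi_\pi\circ T)_\sharp\rho$ gives the
same bound on $Z_\pi$, with $b_j$ in place of $\omega_j$. Both weight
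sequences are bounded, so \eqref{eq:Terr} applies.
\end{proof}

\subsection{Thm.~\ref{thm:main}}\label{app:main}

\begin{proof}
Part \ref{main:exist} is contained in Thm.~\ref{thm:KR}. For
\ref{main:rate}, take $m=2$ for the rational family or $m=1$ for the
polynomial one, and let $C_0$ be the constant of Thm.~\ref{thm:transport}.
Given $N\in\N$, put $\eps:=\min\{1,(C_0/N)^{1/p}\}$. If $\eps=1$ then
$N_\eps=0$, and otherwise $N_\eps\le C_0\eps^{-p}=N$. So
$\tilde T:=\tilde T_\eps$ has at most $N$ degrees of freedom. Since
\[
  \eps^{2(1-p)}\le\eps^{1-p}\le(C_0/N)^{\frac1p-1},
\]
Thm.~\ref{thm:measures} gives the asserted bound for all four distances.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABW}
B.~Adcock, S.~Brugiapaglia, and C.~G. Webster.
\newblock {\em Sparse Polynomial Approximation of High-Dimensional Functions}.
\newblock SIAM, Philadelphia, 2022.

\bibitem{BBH}
R.~Baptista, B.~Bloem-Reddy, and B.~Hosseini.
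\newblock Transport for conditional sampling: foundations and applications,
2026.
\newblock arXiv:2611.01436.

\bibitem{BHKMS}
R.~Baptista, B.~Hosseini, N.~B. Kovachki, Y.~Marzouk, and A.~Sagiv.
\newblock An approximation theory framework for measure-transport sampling
algorithms, 2023.
\newblock arXiv:2302.13965.

\bibitem{BKM}
V.~I. Bogachev, A.~V. Kolesnikov, and K.~V. Medvedev.
\newblock Triangular transformations of measures.
\newblock {\em Mat. Sb.}, 196(3):3--30, 2005.

\bibitem{CCS}
A.~Chkifa, A.~Cohen, and C.~Schwab.
\newblock Breaking the curse of dimensionality in sparse polynomial
approximation of parametric PDEs.
\newblock {\em J. Math. Pures Appl.}, 103(2):400--428, 2015.

\bibitem{CDS10}
A.~Cohen, R.~DeVore, and C.~Schwab.
\newblock Convergence rates of best $N$-term Galerkin approximations for a
class of elliptic sPDEs.
\newblock {\em Found. Comput. Math.}, 10(6):615--646, 2010.

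\bibitem{CDS11}
A.~Cohen, R.~DeVore, and C.~Schwab.
\newblock Analytic regularity and polynomial approximation of parametric and
stochastic elliptic PDE's.
\newblock {\em Anal. Appl. (Singap.)}, 9(1):11--47, 2011.

\bibitem{DS}
M.~Dashti and A.~M. Stuart.
\newblock The Bayesian approach to inverse problems.
\newblock In {\em Handbook of Uncertainty Quantification}, pages 311--428.
Springer, Cham, 2017.

\bibitem{Duren}
P.~L. Duren.
\newblock {\em Univalent Functions}.
\newblock Springer, New York, 1983.

\bibitem{Knothe}
H.~Knothe.
\newblock Contributions to the theory of convex bodies.
\newblock {\em Michigan Math. J.}, 4:39--52, 1957.

\bibitem{MMPS}
Y.~Marzouk, T.~Moselhy, M.~Parno, and A.~Spantini.
\newblock Sampling via measure transport: an introduction.
\newblock In {\em Handbook of Uncertainty Quantification}, pages 785--825.
Springer, Cham, 2017.

\bibitem{Rosenblatt}
M.~Rosenblatt.
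\newblock Remarks on a multivariate transformation.
\newblock {\em Ann. Math. Statist.}, 23:470--472, 1952.

\bibitem{SS}
C.~Schwab and A.~M. Stuart.
\newblock Sparse deterministic approximation of Bayesian inverse problems.
\newblock {\em Inverse Problems}, 28(4):045003, 2012.

\bibitem{WZ}
J.~Westermann and J.~Zech.
\newblock Measure transport via polynomial density surrogates, 2023.
\newblock arXiv:2311.04172.

\bibitem{ZM1}
J.~Zech and Y.~Marzouk.
\newblock Sparse approximation of triangular transports. Part I: the finite
dimensional case.
\newblock {\em Constr. Approx.}, 55, 2022. arXiv:2006.06994.

\bibitem{ZM2}
J.~Zech and Y.~Marzouk.
\newblock Sparse approximation of triangular transports. Part II: the infinite
dimensional case.
\newblock {\em Constr. Approx.}, 55, 2022. arXiv:2107.13422.

\bibitem{ZS}
J.~Zech and C.~Schwab.
\newblock Convergence rates of high dimensional Smolyak quadrature.
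\newblock {\em ESAIM Math. Model. Numer. Anal.}, 54(4):1259--1307, 2020.

\end{thebibliography}
\end{document}
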